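# On the number of inputs needed to test BIBO stability of infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that BIBO stability of a system node with input space of finite dimension $d\ge1$ is decided by the boundedness of its outputs for $d+1$ smooth bounded inputs. These inputs are complex-valued and do not depend on the system, and no $d$ bounded inputs have the same property. For finite-dimensional output spaces this strengthens the characterisation of Schwenninger, Wierzba and Zwart. For general output spaces, BIBO stability is understood with respect to smooth inputs. We also find the exact number of inputs needed under prior information on growth, for every separable input space of dimension $1\le d\le\infty$. It is $1$ for exponentially stable semigroups, $\min\{d,2\}$ for bounded semigroups and $d$ for nonpositive growth bound. It is $\min\{d,\lceil2\nu\rceil\}$ for transfer functions that are analytic on the right half-plane and, up to a polynomial factor, grow with order less than $\nu$ towards the imaginary axis.

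## 1. Introduction

A linear system is *bounded-input-bounded-output (BIBO) stable* if the supremum norm of its output is dominated by a fixed multiple of the supremum norm of its input. This is a requirement on all inputs, and we ask how many of them really have to be tried. Our systems are formally given by

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,\tag{1.1}$$

with complex Banach spaces $U$, $X$, $Y$ of inputs, states and outputs. They are interpreted as system nodes, so $B$ and $C$ may be unbounded.

Schwenninger, Wierzba and Zwart [9] proved that, for finite-dimensional $U$ and $Y$, a uniform estimate for all inputs in $C_c^\infty((0,\infty),U)$ suffices. It is equivalent to the estimate for all bounded inputs, and to the transfer function being the Laplace transform of a measure of bounded total variation. Later work has treated duality [8] and infinite-dimensional $U$ and $Y$. In particular, Arora and Wierzba [1] showed that the first equivalence persists for reflexive $Y$, and that both fail in general. These criteria involve an infinite-dimensional space of inputs or the inverse Laplace transform itself.

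We replace the space of test functions by finitely many fixed functions, and the uniform estimate by mere boundedness of the outputs. If $d=\dim U<\infty$, then $d+1$ inputs decide stability for all system nodes at once, and $d$ inputs never do (Theorem 3.3). When the system is stable, the first output also gives the optimal constant in the estimate for smooth inputs.

Prior information on growth reduces the number, and Theorem 3.4 determines by exactly how much. For example, two inputs suffice for all system nodes with a bounded semigroup, even if $U$ is an infinite-dimensional separable space. As long as fewer than $d$ inputs are used, each further input allows half an additional order of growth of the transfer function at the imaginary axis.

Inputs containing every finite pattern are familiar from worst-case identification [3, 7, 11]. They recover the gain of a system that is known to be stable, because such a system forgets the earlier patterns. An unstable system need not forget them, and its response to them could cancel its response to the current pattern. We exclude this by repeating each pattern with the coefficients of a flat polynomial, while each further input repeats the past of the preceding one.

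Section 2 collects what we need about system nodes. The theorems are stated and proved in Section 3, which ends with a comparison with earlier work. Section 4 lists limitations and open questions.

### 1.1. Notation

Throughout, $U\neq\{0\}$ is a separable complex Banach space of dimension $d\in\mathbb N\cup\{\infty\}$. We put $\mathbb C_\alpha=\{s:\operatorname{Re}s>\alpha\}$ and often write $s=\sigma+i\theta$. The symbol $\lesssim$ denotes an inequality up to a constant factor.

Functions on $[0,\infty)$ are extended by zero to $\mathbb R$. We write $\hat f$ for the Laplace transform and $\tau_Tf=f(\cdot-T)$ for the shift. The space $\mathcal E$ consists of the smooth functions $\mathbb R\to U$ that vanish on $(-\infty,0]$. For scalar $f$ and $\sigma>0$ we set

$$\|f\|_{(\sigma)}^2=\int_0^\infty e^{-2\sigma t}|f(t)|^2\,dt .$$

By Plancherel's theorem, every bounded $f$ satisfies

$$\frac1{2\pi}\int_{\mathbb R}|\hat f(\sigma+i\theta)|^2d\theta=\|f\|_{(\sigma)}^2\le\frac{\|f\|_\infty^2}{2\sigma}.\tag{1.2}$$

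## 2. System nodes and their solutions

We follow [9, Sec. 2] and [10, Sec. 4.7]. A *system node* $\Sigma(A,B,C,\mathbf G)$ consists of

- the generator $A$ of a strongly continuous semigroup $\mathbb T$ on $X$, with growth bound $\omega(\mathbb T)$;
- operators $B\in\mathcal L(U,X_{-1})$ and $C\in\mathcal L(X_1,Y)$, where $X_1$ is the domain of $A$ and $X_{-1}$ the extrapolation space;
- an analytic *transfer function* $\mathbf G:\mathbb C_{\omega(\mathbb T)}\to\mathcal L(U,Y)$ with $\mathbf G(s)-\mathbf G(z)=C[(s-A)^{-1}-(z-A)^{-1}]B$.

The operator

$$C\&D\begin{bmatrix}x\\ \xi\end{bmatrix}=C[x-(z-A)^{-1}B\xi]+\mathbf G(z)\xi$$

does not depend on $z$. It is bounded on $\{(x,\xi)\in X\times U:Ax+B\xi\in X\}$ with the graph norm.

For $u\in L^1_{\rm loc}([0,\infty),U)$ let $x=\mathbb TB*u$. The *output* for $u$ is the second distributional derivative of

$$t\mapsto C\&D\int_0^t(t-r)\begin{bmatrix}x(r)\\u(r)\end{bmatrix}dr .$$

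For $u\in\mathcal E$ this is the output of the classical solution [9, Lemmas 2.5 and 2.7], and we denote it by $Su$. The following representation is standard.

**Lemma 2.1.** *There is a strongly continuous, exponentially bounded $K:[0,\infty)\to\mathcal L(U,Y)$ with $\hat K(s)=s^{-2}\mathbf G(s)$ on some right half-plane, such that the output for $u$ is $(K*u)''$. Consequently:*

1. *$Su=K*u''$ for $u\in\mathcal E$, so $S$ is causal and commutes with right shifts.*
2. *An exponentially bounded measurable function $y$ is the output for $u\in L^\infty$ if and only if $\hat y=\mathbf G\hat u$ on some right half-plane.*
3. *$\|\mathbf G(s)\|\lesssim|s|^2$ on some right half-plane.*

*Proof.* Let $\mathbb T_1(t)=\int_0^t\mathbb T(r)\,dr$ and $\mathbb T_2(t)=\int_0^t\mathbb T_1(r)\,dr$. These families map $X_{-1}$ to $X$ and are strongly continuous and exponentially bounded as such. Moreover $A\mathbb T_2(t)B\xi+B(t\xi)=\mathbb T_1(t)B\xi$. Hence

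$$K(t)\xi=C\&D\begin{bmatrix}\mathbb T_2(t)B\xi\\t\xi\end{bmatrix}$$

is well defined, strongly continuous and exponentially bounded. The twice integrated state is $\mathbb T_2B*u$, so the output is $(K*u)''$. Finally, $\hat K(s)\xi=s^{-2}\,C\&D\left[\begin{smallmatrix}(s-A)^{-1}B\xi\\ \xi\end{smallmatrix}\right]=s^{-2}\mathbf G(s)\xi$. ∎

We say that $\mathbf G$ *is analytic on $\mathbb C_0$* if its restriction to some right half-plane extends analytically to $\mathbb C_0$. The extension is again called $\mathbf G$.

## 3. BIBO stability and test inputs

**Definition 3.1.** The *gain* of a system node is

$$\gamma=\sup\{\|Sv\|_\infty: v\in C_c^\infty((0,\infty),U),\ \|v\|_\infty\le1\}.$$

The node is *$C^\infty$-BIBO stable* if $\gamma<\infty$. It is *$L^\infty$-BIBO stable* if there is $c$ such that the output $y$ for every $u\in L^\infty_{\rm loc}$ lies in $L^\infty_{\rm loc}$ and satisfies $\|y\|_{L^\infty[0,t]}\le c\|u\|_{L^\infty[0,t]}$ for all $t>0$.

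Delaying an input and cutting it off smoothly shows that a $C^\infty$-BIBO stable node satisfies

$$\|Su\|_\infty\le\gamma\|u\|_\infty\qquad(u\in\mathcal E\text{ bounded}).\tag{3.1}$$

By [9, Thms. 3.4 and 3.5], for finite-dimensional $U$ and $Y$ both notions hold exactly when $\mathbf G$ is the Laplace transform of a measure of bounded total variation on $[0,\infty)$. Restricting the input to one direction gives a necessary condition for general $U$:

**(N)** If a node with $Y=\mathbb C$ is $C^\infty$-BIBO stable, then for every $\xi\in U$ the function $\mathbf G(\cdot)\xi$ is the Laplace transform of such a measure. In particular it is analytic and bounded on $\mathbb C_0$.

**Definition 3.2.** Let $\mathcal S$ be a class of system nodes with input space $U$. Functions $u_1,\dots,u_n\in L^\infty([0,\infty),U)$ form a *test family* for $\mathcal S$ if every node in $\mathcal S$ whose $n$ outputs belong to $L^\infty$ is $C^\infty$-BIBO stable. The least size of a test family is $n(\mathcal S)$, with $n(\mathcal S)=\infty$ if there is no finite one.

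**Theorem 3.3.** *Let $d<\infty$. There are $u_1,\dots,u_{d+1}\in\mathcal E$ with $\|u_j\|_\infty\le1$ such that, for every system node with input space $U$, the following are equivalent:*

1. *The outputs $Su_1,\dots,Su_{d+1}$ are bounded.*
2. *The node is $C^\infty$-BIBO stable.*

*In this case*

$$\gamma=\limsup_{t\to\infty}\|(Su_1)(t)\|.\tag{3.2}$$

*If $Y$ is finite-dimensional, these conditions are also equivalent to $L^\infty$-BIBO stability, and to $\mathbf G$ being the Laplace transform of a measure of bounded total variation.*

*No $d$ bounded inputs form a test family, even for the nodes with scalar output and Hilbert state space.*

*Proof.* Combine case (e) of the next theorem with (3.1) and the result of [9] quoted above. ∎

For $0<\nu<\infty$, we say that $\mathbf G$ has *order less than $\nu$* if it is analytic on $\mathbb C_0$ and, for some $r\ge0$ and $0\le\mu<\nu$,

$$\|\mathbf G(s)\|\lesssim(1+|s|)^r(\operatorname{Re}s)^{-\mu},\qquad s\in\mathbb C_0.\tag{3.3}$$

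**Theorem 3.4.** *Let $U$ be separable, of dimension $1\le d\le\infty$. For the following classes of system nodes, with arbitrary Banach state and output spaces, $n(\mathcal S)$ has the stated value.*

| | *Class $\mathcal S$* | $n(\mathcal S)$ |
|---|---|---|
| (a) | $\mathbb T$ *is exponentially stable* | $1$ |
| (b) | $\mathbb T$ *is bounded* | $\min\{d,2\}$ |
| (c) | $\mathbf G$ *has order less than a given* $\nu\in(0,\infty)$ | $\min\{d,\lceil2\nu\rceil\}$ |
| (d) | $\omega(\mathbb T)\le0$ | $d$ |
| (e) | $\omega(\mathbb T)\le\omega$ *for a given* $\omega\in(0,\infty]$ | $d+1$ |

*There is one sequence $(u_j)_{j\ge1}$ in $\mathcal E$, with $\|u_j\|_\infty\le1$, whose first $n(\mathcal S)$ terms form a test family in every case where this number is finite. Every node in $\mathcal S$ that passes this test satisfies (3.2).*

*The lower bounds already hold for nodes with scalar output and, except in (b), with Hilbert state space.*

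*Proof.* The inputs are constructed in Section 3.1. The upper bounds and (3.2) are proved in Section 3.2. The lower bounds are Propositions 3.14–3.16 below. ∎

### 3.1. Construction of the test inputs

#### 3.1.1. A smooth pulse

We use a damped version of the classical infinite convolution of box functions [5, Sec. 1.3]. For $j\ge1$ let $\zeta_j$ be the probability density on $[0,2^{-j}]$ proportional to $e^{-t}$. Then

$$\hat\zeta_j(s)=\frac{1-e^{-2^{-j}(s+1)}}{(1-e^{-2^{-j}})(s+1)},\qquad \frac1{|s+1|}\le|\hat\zeta_j(s)|\le\min\Big\{1,\frac{c_j}{|s+1|}\Big\}\quad\text{on }\overline{\mathbb C_0},$$

with constants $c_j$. For $l\ge0$, the convolution $\rho_l=\zeta_{l+1}*\zeta_{l+2}*\cdots$ is a probability measure on $[0,2^{-l}]$. Its transform decays on $\overline{\mathbb C_0}$ faster than any power of $|s|$, so $\rho_l$ is a smooth function.

Put $\phi=\rho_0/\|\rho_0\|_\infty$. The lower bound for $\hat\zeta_j$ gives

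$$|\hat\rho_l(s)|\le\|\rho_0\|_\infty\,|s+1|^l\,|\hat\phi(s)|,\qquad s\in\overline{\mathbb C_0}.\tag{3.4}$$

Since $\hat\rho_l\to1$ pointwise, $\hat\phi$ has no zero in $\overline{\mathbb C_0}$. For $T\ge1$ define the increasing family of sets

$$\mathcal V_T=\{p\in\mathcal E:\ \operatorname{supp}p\subset[0,T],\ \|p\|_\infty\le1,\ \|\hat p\|\le T|\hat\phi|\text{ on }\overline{\mathbb C_0}\}.$$

**Lemma 3.5.** *There is a countable set $\mathcal D\subset\bigcup_T\mathcal V_T$ such that $\gamma\le\sup_{v\in\mathcal D}\|Sv\|_\infty$ for every system node.*

*Proof.* As $U$ is separable, the set $\{v\in C_c^\infty((0,\infty),U):\|v\|_\infty\le1\}$ has a countable subset that is dense for the norm $\|v''\|_\infty$. Let $\mathcal D$ consist of the functions $\rho_l*v$ with $v$ in this subset and $l\ge0$.

Since $\|\hat v(s)\|\lesssim|s+1|^{-l}$, estimate (3.4) shows that $\rho_l*v\in\mathcal V_T$ for large $T$. Also $(\rho_l*v)''\to v''$ uniformly. For fixed $t$, the value $(Sv)(t)=(K*v'')(t)$ is continuous for the norm $\|v''\|_\infty$, and the claim follows. ∎

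#### 3.1.2. The recursion

We use the following theorem of Kahane [6]. *For every $\varepsilon>0$ there are arbitrarily large $N$ and polynomials $P(z)=\sum_{l=0}^{N-1}a_lz^l$ with $|a_l|=1$ such that*

$$\big|N^{-1}|P(z)|^2-1\big|\le\varepsilon\qquad\text{for }|z|=1.\tag{3.5}$$

If $\varepsilon\le1/2$, Bernstein's inequality gives $|P'|\le N\sqrt{3N/2}$ on the closed unit disc. Hence

$$|P(z)|\ge\sqrt{N/2}-\tfrac18\sqrt{3N/2}\ge\tfrac12\sqrt N\qquad\text{for }e^{-1/(8N)}\le|z|\le1.\tag{3.6}$$

Let $(v_k)_{k\text{ odd}}$ be a list in which every element of $\mathcal D$ occurs infinitely often. If $d<\infty$, let $e_1,\dots,e_d$ be a basis of unit vectors of $U$, and put $e_j=0$ for $j>d$. If $d=\infty$, put $e_j=0$ for all $j$.

Start with an integer $T_1\ge2$ such that $v_1\in\mathcal V_{T_1}$. Given $T_k$, choose $N_k\ge T_k^k$ and a polynomial $P_k$ of length $N_k$ satisfying (3.5) with $\varepsilon=1/T_k$. Then choose an integer $T_{k+1}$ so large that

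$$T_{k+1}\ge(N_kT_k)^2,\qquad\sum_{l\ge T_{k+1}}l\,e^{-l/(8N_k)}\le1-e^{-1/(8N_k)},\tag{3.7}$$

and that $v_{k+1}\in\mathcal V_{T_{k+1}}$ if $k+1$ is odd.

Put $L_k=T_k$ for odd $k$ and $L_k=1$ for even $k$, and set

$$Q_k=\tau_{T_k}P_k(\tau_{L_k}),\qquad\sigma_k=\frac1{8N_kL_k}.$$

The operator $Q_k$ multiplies Laplace transforms by $\hat Q_k(s)=e^{-T_ks}P_k(e^{-L_ks})$. Since $T_k\sigma_k\le1/8$, estimate (3.6) yields

$$|\hat Q_k(s)|\ge\tfrac25\sqrt{N_k}\qquad\text{for }\operatorname{Re}s=\sigma_k.\tag{3.8}$$

Now let $\xi_1,\xi_2,\dots$ be vectors in the unit ball of $U$. They are specified in Proposition 3.11, and none of the choices above depends on them. For $j\ge1$ define $p_j^1=\phi\,\xi_j$ and

$$p_j^{k+1}=\begin{cases}p_j^k+Q_kp_{j-1}^k,&k\text{ odd, where }p_0^k:=v_k,\\[2pt] p_j^k+Q_k(\phi\,e_j),&k\text{ even}.\end{cases}\tag{3.9}$$

Suppose that $p_j^k\in\mathcal V_{T_k}$ for all $j$, as is the case for $k=1$. The summands in (3.9), including the $N_k$ translates produced by $Q_k$, are supported in intervals with disjoint interiors. Therefore

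$$p_j^{k+1}\in\mathcal V_{(N_k+1)T_k}\subset\mathcal V_{T_{k+1}},$$

and $p_j^{k+1}=p_j^k$ on $[0,T_k]$. We can thus define $u_j\in\mathcal E$ by $u_j=p_j^k$ on $[0,T_k]$ for all $k$. Then $\|u_j\|_\infty\le1$. By induction on $k$, the function $u_j-\phi\,\xi_j$ depends only on $\xi_1,\dots,\xi_{j-1}$.

### 3.2. Proof of the upper bounds

Until Section 3.2.4 all nodes have output space $\mathbb C$. We write $y_j=Su_j$.

#### 3.2.1. From a growth estimate to BIBO stability

**Definition 3.6.** Let $\mu\ge0$. A node *satisfies $(E_\mu)$* if

$$\|Sp\|_{(\sigma)}\lesssim T^2\sigma^{-\mu}\qquad\text{for all }T\ge1,\ p\in\mathcal V_T,\ 0<\sigma\le1.$$

**Lemma 3.7.** *Estimate (3.3) implies $(E_\mu)$. Exponential stability of $\mathbb T$ implies $(E_0)$. The bound $\|\mathbb T(t)\|\lesssim(1+t)^\beta$ with $\beta\ge0$ implies $(E_{\beta+1/2})$.*

*Proof.* Under (3.3), the rapid decay of $\hat\phi$ gives $|\mathbf G(s)\hat p(s)|\lesssim T\sigma^{-\mu}|s+1|^{-1}$ on $\mathbb C_\sigma$. The Paley–Wiener theorem and Lemma 2.1 then give $(E_\mu)$.

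In the other two cases put $C_1=C(1-A)^{-1}\in\mathcal L(X,\mathbb C)$ and $B_1=(1-A)^{-1}B\in\mathcal L(U,X)$. Two applications of the resolvent identity give

$$\mathbf G(s)=\mathbf G(1)+(1-s)C_1B_1+(1-s)^2C_1(s-A)^{-1}B_1 .$$

For exponentially stable $\mathbb T$, this yields (3.3) with $\mu=0$. In general it shows that

$$Sp=\mathbf G(1)p+C_1B_1(p-p')+(C_1\mathbb TB_1)*(p-2p'+p'').$$

By Fourier inversion, $p$, $p'$ and $p''$ are bounded by a constant times $T$, and they are supported in $[0,T]$. The polynomial bound therefore gives $|(Sp)(t)|\lesssim T^2(1+t)^\beta$, and $(E_{\beta+1/2})$ follows. ∎

**Proposition 3.8.** *Suppose that the node satisfies $(E_\mu)$ with $\mu<n/2$ and that $y_1,\dots,y_n$ are bounded. Then $\gamma\le\limsup_{t\to\infty}|y_1(t)|$.*

*Proof.* Fix $v\in\mathcal D$, and let $k$ run through the odd indices with $v_k=v$. We drop the index $k$ from $T,N,Q,\sigma,p_j$, and write $q_j=p_j^{k+1}$ and $T^*=(N+1)T$. Thus $p_0=v$ and $\sigma=1/(8NT)$. All implied constants are independent of $k$.

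*Step 1: each input gains a factor $N^{-1/2}$.* Let $1\le j\le n$. By causality, $Sq_j=y_j$ on $[0,T_{k+1}]$. Split the integral defining $\|Sq_j\|_{(\sigma)}$ at $T_{k+1}$. Using (1.2), (3.7) and $(E_\mu)$ for $q_j\in\mathcal V_{T^*}$, we obtain

$$\|Sq_j\|_{(\sigma)}\le\|y_j\|_{(\sigma)}+e^{-\sigma T_{k+1}/2}\|Sq_j\|_{(\sigma/2)}\lesssim\sqrt{NT}+e^{-NT/16}(NT)^{2+\mu}\lesssim\sqrt{NT}.$$

Since $QSp_{j-1}=Sq_j-Sp_j$, Plancherel's theorem and (3.8) give

$$\|Sp_{j-1}\|_{(\sigma)}\lesssim\sqrt T+N^{-1/2}\|Sp_j\|_{(\sigma)}.$$

By $(E_\mu)$ we have $\|Sp_n\|_{(\sigma)}\lesssim T^{2+\mu}N^\mu$. Put $\delta_k=T^{2+\mu}N^{\mu-n/2}$. This tends to zero, because $N\ge T^k$ and $\mu<n/2$. Iterating from $j=n$ downwards yields

$$N^{-1/2}\|Sp_1\|_{(\sigma)}\lesssim\sqrt{T/N}+\delta_k,\qquad\|Sv\|_{(\sigma)}\lesssim\sqrt T+\delta_k.\tag{3.10}$$

*Step 2: recovering $Sv$ from $y_1$.* Let $f$ and $g$ be the truncations of $Sp_1$ and $Sv$ to $[0,T^*]$. As $\sigma T^*\le1/4$, the estimates (3.10) also hold for $\|f\|_{L^2}$ and $\|g\|_{L^2}$. On $[0,T^*]$ we have $y_1=f+Qg$.

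The adjoint of $Q$ on $L^2(\mathbb R)$ is given by

$$(Q^*w)(t)=\sum_{l=0}^{N-1}\bar a_l\,w(t+(l+1)T).$$

By (3.5), $\|Q^*\|\le\sqrt{2N}$ and $\|N^{-1}Q^*Q-I\|\le1/T$. For $t\in[0,T]$, the sum involves only values of $w$ on $[T,T^*]$. Hence, on $[0,T]$,

$$N^{-1}Q^*y_1-Sv=(N^{-1}Q^*Q-I)g+N^{-1}Q^*f .$$

The $L^2$ norm of the right-hand side is at most $T^{-1}\|g\|_{L^2}+\sqrt{2/N}\,\|f\|_{L^2}$, which tends to zero by (3.10). On the other hand, $|N^{-1}Q^*y_1|\le\sup_{r\ge T}|y_1(r)|$ on $[0,T]$.

Letting $k\to\infty$ gives $|Sv|\le\limsup_{t\to\infty}|y_1(t)|$ almost everywhere, and hence everywhere by continuity. Lemma 3.5 completes the proof. ∎

#### 3.2.2. From analyticity to a growth estimate

The following facts are classical; see [2, Chs. I and II].

**Lemma 3.9.** *Let $\eta>0$ and let $\Delta\not\equiv0$ be bounded and analytic on $\mathbb C_\eta$. Then $\Delta=c\,b\,\Delta_0$, where $c$ is a constant, $b$ is a Blaschke product of $\mathbb C_\eta$, and $\Delta_0$ is zero-free with $|\Delta_0|\le1$. A bounded analytic function that vanishes at the zeros of $b$, counting multiplicities, remains bounded after division by $b$. Moreover:*

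1. *$-\log|\Delta_0(\sigma+i\theta)|\lesssim1+\theta^2$ for $\sigma$ in a compact subset of $(\eta,\infty)$.*
2. *$|\Delta_0(s+2\eta)|^3\le|\Delta_0(s)|$ for $\operatorname{Re}s\ge2\eta$.*

*Proof.* The assertions on $b$ are the factorisation theorem of F. Riesz. The function $H=-\log|\Delta_0|$ is nonnegative and harmonic. With $x=\sigma-\eta$ it therefore has the form

$$H=ax+\int_{\mathbb R}\frac{x\,dm(r)}{x^2+(\theta-r)^2},\qquad a\ge0,\quad m\ge0,\quad\int_{\mathbb R}\frac{dm(r)}{1+r^2}<\infty.$$

Part 1 follows from $1+r^2\le2(1+\theta^2)(1+(\theta-r)^2)$. For fixed $\theta$, the product $xH$ is nondecreasing in $x$. So $H(s)\le3H(s+2\eta)$ when $x\ge\eta$, which is part 2. ∎

**Proposition 3.10.** *Let $d<\infty$. If $\mathbf G$ is analytic on $\mathbb C_0$ and $y_1,\dots,y_d$ are bounded, then the node satisfies $(E_0)$.*

*Proof.* Define $W(s)\in\mathcal L(U)$ and $Z(s)\in U^*$ by $W(s)e_j=\hat u_j(s)$ and $Z(s)e_j=\hat y_j(s)$. Both functions are bounded on $\mathbb C_\eta$ for every $\eta>0$. By Lemma 2.1 and the identity theorem, $\mathbf GW=Z$ on $\mathbb C_0$. Put $F=\hat\phi\,\mathbf G$.

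Let $k$ be even and $\operatorname{Re}s=\sigma_k=1/(8N_k)$. The term added in (3.9) at a later stage $k'>k$ has a Laplace transform of norm at most

$$\frac{T_{k'}e^{-\sigma_kT_{k'}}}{1-e^{-\sigma_k}}\,|\hat\phi(s)|.$$

By (3.7), these bounds sum to at most $|\hat\phi(s)|$. Since $p_j^k\in\mathcal V_{T_k}$, we get

$$\big\|\hat u_j(s)/\hat\phi(s)-\hat Q_k(s)e_j\big\|\le T_k+1,\qquad j=1,\dots,d.$$

As $N_k\ge T_k^k$, it follows for all large even $k$ that $\|W(s)/\hat\phi(s)-\hat Q_k(s)I\|\le\frac15\sqrt{N_k}$. By (3.8), $W(s)$ is then invertible and

$$\|F(s)\|\le5N_k^{-1/2}\|Z(s)\|\le15\sqrt{\sigma_k}\,\|Z(s)\|.$$

Thus $F$ is bounded on the line $\operatorname{Re}s=\sigma_k$, and (1.2) gives

$$\int_{\mathbb R}\|F(\sigma_k+i\theta)\|^2d\theta\le M\tag{3.11}$$

with $M$ independent of $k$.

Next we show that $F$ is bounded to the right of this line. By Lemma 2.1(3), it is bounded on $\overline{\mathbb C_\alpha}$ for some $\alpha>1$. Apply Lemma 3.9 to $\Delta=\det W$ with $\eta=\sigma_k/2$. The function $F\Delta=\hat\phi\,Z\operatorname{adj}W$ is bounded on $\mathbb C_\eta$, and it vanishes at the zeros of $b$ because $F$ is analytic. Hence $F\Delta_0$ is bounded on $\mathbb C_\eta$.

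Lemma 3.9(1) now gives $\log\|F(\sigma+i\theta)\|\lesssim1+\theta^2$ on the strip $\sigma_k\le\sigma\le\alpha$. Since $F$ is bounded on both edges, the Phragmén–Lindelöf theorem shows that it is bounded on the strip, and so on $\overline{\mathbb C_{\sigma_k}}$.

Consequently $F$ is the Poisson integral of its values on $\operatorname{Re}s=\sigma_k$, and (3.11) holds on every vertical line further to the right. Letting $k\to\infty$ shows that $F\in H^2(\mathbb C_0,U^*)$. For $p\in\mathcal V_T$ we have $|\mathbf G\hat p|\le T\|F\|$, so the Paley–Wiener theorem gives $\|Sp\|_{L^2}\lesssim T$. ∎

#### 3.2.3. From bounded outputs to analyticity

If $d=\infty$, we take all $\xi_j=0$. Otherwise we choose them by the next proposition.

**Proposition 3.11.** *Let $d<\infty$. The vectors $\xi_j$ can be chosen so that $\hat u_1(s),\dots,\hat u_{d+1}(s)$ span $U$ for every $s\in\mathbb C_0$. With this choice, boundedness of $y_1,\dots,y_{d+1}$ implies that $\mathbf G$ is analytic on $\mathbb C_0$.*

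*Proof.* Write $\hat u_j=\hat\phi\,(\xi_j+M_j)$. The function $M_j$ is analytic on $\mathbb C_0$ and depends only on $\xi_1,\dots,\xi_{j-1}$. Let $V_j(s)$ be the span of $\hat u_1(s),\dots,\hat u_j(s)$.

We arrange inductively, for $0\le j\le d$, that $\dim V_j(s)=j$ outside a countable set $\Lambda_j$ and $\dim V_j(s)=j-1$ on $\Lambda_j$. For $j=0$ take $\Lambda_0=\emptyset$.

Suppose this holds for some $j\le d$. Let $\Lambda$ be $\Lambda_j$, together with one further point of $\mathbb C_0$ if $j<d$. For $s\in\Lambda$, the set $V_j(s)-M_{j+1}(s)$ is a proper affine subspace of $U$. Countably many of these cannot cover the unit ball, so we may choose $\xi_{j+1}$ outside all of them. Then $\dim V_{j+1}(s)\ge j$ for every $s$.

If $j<d$, the dimension is $j+1$ at the further point. Some minor of size $j+1$ is therefore not identically zero, and the dimension is $j+1$ outside a discrete set. This continues the induction. If $j=d$, we have obtained the spanning property, and we set the remaining $\xi_j$ to zero.

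Now take any $d$ of the $d+1$ inputs whose transforms have a determinant that is not identically zero. Form $W$ and $Z$ from them as in the preceding proof. Then $ZW^{-1}$ is meromorphic on $\mathbb C_0$ and agrees with $\mathbf G$ on a right half-plane. All these meromorphic functions therefore coincide. By the spanning property, at each point of $\mathbb C_0$ one of them is analytic. ∎

#### 3.2.4. Conclusion

Consider first nodes with scalar output. By Lemma 3.7 and Proposition 3.8, one input suffices in (a), two suffice in (b), and $\lceil2\nu\rceil$ suffice in (c).

Let $d<\infty$. By Proposition 3.10, followed by Proposition 3.8 with $n=1$, the first $d$ inputs suffice whenever $\mathbf G$ is analytic on $\mathbb C_0$. This covers (d) and the remaining cases of (b) and (c). Proposition 3.11 then gives (e). In each case we obtain $\gamma\le\limsup_{t\to\infty}|y_1(t)|$.

For general $Y$, apply this to $\Sigma(A,B,y^*C,y^*\mathbf G)$ for every $y^*$ in the unit ball of $Y^*$. These nodes belong to the same class. The Hahn–Banach theorem gives $\gamma\le\limsup_{t\to\infty}\|y_1(t)\|$, and the reverse inequality is (3.1). ∎

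### 3.3. Proof of the lower bounds

In this section the $u_j$ are arbitrary elements of $L^\infty([0,\infty),U)$. We construct unstable nodes whose outputs for these inputs are bounded. They are obtained from the usual shift realisation.

**Lemma 3.12.** *Let $w(t)=e^{-\alpha t}(1+t)^{-r}$ with $\alpha,r\ge0$, and let $wh\in L^2([0,\infty),U^*)$. Then $\hat h$ is, on $\mathbb C_\alpha$, the transfer function of a node with scalar output, Hilbert state space and $\omega(\mathbb T)\le\alpha$.*

*Proof.* Let $\mathbb T$ be the left shift on $X=\{f:wf\in L^2[0,\infty)\}$. Since $w(t+t')\ge w(t)w(t')$, we have $\|\mathbb T(t)\|\le1/w(t)$. Put $B\xi=h(\cdot)\xi$ and $Cf=f(0)$. Then $C(s-A)^{-1}B=\hat h(s)$. ∎

#### 3.3.1. Fewer inputs than channels

The next lemma turns a mean-square bound into a pointwise bound with almost the same exponent. Its proof adapts the growth estimate for extremal functions in Bergman spaces; see [4, Ch. 3].

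**Lemma 3.13.** *Let $W\not\equiv0$ be an analytic matrix function on $\mathbb C_0$ with $\int_{\mathbb R}\|W(\sigma+i\theta)\|^2d\theta\lesssim1/\sigma$, and let $0<\varepsilon<1$. There is a scalar analytic function $f\not\equiv0$ on $\mathbb C_0$ with*

$$\|f(s)W(s)\|^2\lesssim(1+\sigma)\,\sigma^{-1-\varepsilon},\qquad\sigma=\operatorname{Re}s.$$

*Proof.* The measure $dm=\|W(s)\|^2\sigma^\varepsilon(1+\sigma)^{-1}\,d\sigma\,d\theta$ on $\mathbb C_0$ is finite. Let $\mathcal H$ be the space of analytic functions in $L^2(m)$; it contains the constants.

By the sub-mean value inequality, convergence in $\mathcal H$ implies locally uniform convergence off the discrete zero set of $W$. By the maximum principle, this extends to all of $\mathbb C_0$. So $\mathcal H$ is a Hilbert space with continuous point evaluations.

Let $f\in\mathcal H$ have minimal norm subject to $f(1)=1$. For every bounded analytic $\psi$, the function $(\psi-\psi(1))f$ is orthogonal to $f$. Thus

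$$\int\psi\,|f|^2dm=\psi(1)\|f\|_{\mathcal H}^2 .$$

Fix $z\in\mathbb C_0$, put $x=\operatorname{Re}z$, and take $\psi(s)=1/(s+\bar z)$. Then $\operatorname{Re}\psi>0$ and $|\psi(1)|\le1$. On the disc $\Omega=\{|s-z|\le x/2\}$ we have $\operatorname{Re}\psi\ge1/(5x)$. Taking real parts gives $\int_\Omega|f|^2dm\le5x\|f\|_{\mathcal H}^2$. The sub-mean value inequality now yields

$$\|f(z)W(z)\|^2\lesssim x^{-2}\int_\Omega\|fW\|^2\,d\sigma\,d\theta\lesssim(1+x)\,x^{-1-\varepsilon}.\qquad∎$$

**Proposition 3.14.** *Let $0\le n<d$ and $\nu>n/2$. For any $u_1,\dots,u_n$ there is a node with scalar output, Hilbert state space, $\omega(\mathbb T)\le0$ and transfer function of order less than $\nu$, whose $n$ outputs vanish but which is not $C^\infty$-BIBO stable. Hence the lower bounds in (c) and (d) hold.*

*Proof.* Choose $\varepsilon\in(0,1)$ such that $\mu_0=n(1+\varepsilon)/2$ satisfies $\mu:=\mu_0+\varepsilon<\nu$. Take linearly independent $\lambda_0,\dots,\lambda_n\in U^*$, and let $W$ be the $(n+1)\times n$ matrix with entries $\lambda_i(\hat u_j)$. We first find an analytic row $\kappa\not\equiv0$ with

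$$\kappa W=0,\qquad\|\kappa(s)\|\lesssim|s+1|^{\mu_0}\sigma^{-\mu_0}.\tag{3.12}$$

If $n=0$ or $W\equiv0$, a constant row will do. Otherwise (1.2) allows us to take $f$ from Lemma 3.13. Let $r\le n$ be the largest size of a minor of $fW$ that is not identically zero. Adjoin one more row to such a minor, and let $\kappa$ consist of the signed $r\times r$ minors of the resulting $(r+1)\times r$ matrix, padded with zeros.

Each entry of $\kappa fW$ is, up to sign, a minor of size $r+1$ or a determinant with a repeated column. Thus $\kappa W=0$. Also $\|\kappa\|\lesssim\|fW\|^r$, which gives the bound in (3.12).

For $\theta\in\mathbb R$ put

$$\mathbf G_\theta(s)=(s+1)^{-\mu_0-1}(s-i\theta)^{-\varepsilon}\sum_{l=0}^n\kappa_l(s)\lambda_l .$$

Then $\|\mathbf G_\theta(s)\|\lesssim|s+1|^{-1}\sigma^{-\mu}$. By the Paley–Wiener theorem, $\mathbf G_\theta=\hat h$, where the components of $h$ have $\|\cdot\|_{(\sigma)}$-norm $\lesssim\sigma^{-\mu}$. It follows that $\int_0^t\|h\|^2\lesssim(1+t)^{2\mu}$, and so $(1+t)^{-\mu-1}h\in L^2$. Lemma 3.12 realises $\mathbf G_\theta$ with $\omega(\mathbb T)\le0$. The outputs vanish because $\mathbf G_\theta\hat u_j=0$.

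Suppose that all these nodes were $C^\infty$-BIBO stable. By (N) and the independence of the $\lambda_l$, we would have $\kappa(s)\to0$ as $s\to i\theta$, for every real $\theta$. The reflection principle would then give $\kappa\equiv0$, a contradiction. ∎

**Proposition 3.15.** *The lower bounds in (a) and (b) hold.*

*Proof.* By [9, Thm. 5.1], there is an exponentially stable node with scalar input and output and Hilbert state space that is not BIBO stable. Composing it with a nonzero functional on $U$ shows that at least one input is needed in (a) and (b).

Let $d\ge2$ and let $u$ be a single bounded input. We claim that there is a bounded, Lipschitz, nonintegrable $h:[0,\infty)\to U^*$, with values in a finite-dimensional subspace, such that $\hat h\hat u=0$.

Take independent $\lambda_1,\lambda_2\in U^*$ and put $f_i=\lambda_i(u)$. If $f_1=f_2=0$, take $h\equiv\lambda_1$. Otherwise the function

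$$h_0=e^{-\cdot}*(f_2\lambda_1-f_1\lambda_2)$$

is nonzero, bounded and Lipschitz, and $\hat h_0\hat u=0$. If $h_0$ is not integrable, take $h=h_0$. If it is, choose $\theta$ with $\hat h_0(i\theta)\ne0$ and take $h=h_0*e^{i\theta\cdot}$. This function is bounded and Lipschitz, and its norm tends to $\|\hat h_0(i\theta)\|>0$. The claim follows.

Now use the left shift on the bounded uniformly continuous functions on $[0,\infty)$, with $B\xi=h(\cdot)\xi$ and $Cf=f(0)$. This is a contraction semigroup, and we may take $\mathbf G=\hat h$. The output for $u$ is zero. Some $h(\cdot)\xi$ is not integrable, so the node is unstable by (N). ∎

#### 3.3.2. As many inputs as channels

For $d=\infty$, the lower bound in (e) follows from (d). The finite-dimensional case is the following.

**Proposition 3.16.** *Let $d<\infty$ and $0<\omega<\infty$. For any $u_1,\dots,u_d$ there is a node with scalar output, Hilbert state space and $\omega(\mathbb T)\le\omega$, whose $d$ outputs are bounded but which is not $C^\infty$-BIBO stable.*

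*Proof.* Identify $U$ with $\mathbb C^d$. Let $W$ be the matrix with columns $\hat u_j$, and put $\Delta=\det W$.

Suppose first that $\Delta(s_0)=0$ for some $s_0$ with $0<\operatorname{Re}s_0\le\omega$. Choose a row $\lambda\ne0$ with $\lambda W(s_0)=0$. The one-dimensional system $\dot x=s_0x+\lambda u$, $y=x$ is unstable. Its outputs are bounded, since

$$y_j(t)=-\int_t^\infty e^{s_0(t-r)}\lambda u_j(r)\,dr .$$

Suppose now that there is no such zero. Put $\eta=\omega/2$ and factorise $\Delta=c\,b\,\Delta_0$ on $\mathbb C_\eta$ as in Lemma 3.9. The zeros $z$ of $b$ satisfy $\operatorname{Re}z>2\eta$, and hence $\operatorname{Re}z+\eta\le3(\operatorname{Re}z-\eta)$. They therefore also satisfy the Blaschke condition for $\mathbb C_{-\eta}$. Let $b_1$ be the Blaschke product of $\mathbb C_{-\eta}$ with these zeros, and set

$$\Phi(s)=\frac{b_1(s)\,\Delta_0(s+2\eta)^3}{s+2\eta}.$$

This is a nonzero element of $H^2(\mathbb C_{-\eta})$, so $\Phi=\hat\psi$ with $\psi\in L^1[0,\infty)$. By Lemma 3.9, $b_1/b$ is bounded on $\mathbb C_\eta$, and $\Phi/\Delta$ is analytic on $\mathbb C_\omega$ with $|\Phi(s)/\Delta(s)|\lesssim|s+2\eta|^{-1}$.

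Let $\ell(s)$ be the first row of $\operatorname{adj}W(s)$. For every real $\theta$, the function

$$\mathbf G_\theta(s)=\frac{\Phi(s)}{(s-i\theta)\,\Delta(s)}\,\ell(s)$$

belongs to $H^2(\mathbb C_\omega,U^*)$. By Lemma 3.12, it is the transfer function of a node with $\omega(\mathbb T)\le\omega$. We have

$$\mathbf G_\theta(s)\hat u_1(s)=\frac{\Phi(s)}{s-i\theta},\qquad\mathbf G_\theta\hat u_j=0\quad(2\le j\le d).\tag{3.13}$$

So the first output is the bounded function $\psi*e^{i\theta\cdot}$, and the others vanish.

It remains to choose $\theta$. By (1.2), $\int_{\mathbb R}\sigma^2\|\hat u_1(\sigma+i\theta)\|^2d\theta\to0$ as $\sigma\downarrow0$. Fatou's lemma shows that

$$\liminf_{\sigma\downarrow0}\sigma\|\hat u_1(\sigma+i\theta)\|=0$$

for almost every $\theta$. The zeros of $\Phi$ are isolated, so we can fix such a $\theta$ with $\Phi(i\theta)\neq0$.

If the corresponding node were $C^\infty$-BIBO stable, then by (N) the function $\mathbf G_\theta$ would extend to a bounded analytic function on $\mathbb C_0$. Identity (3.13) would persist there and give $|\Phi(\sigma+i\theta)|\lesssim\sigma\|\hat u_1(\sigma+i\theta)\|$. This contradicts the choice of $\theta$. ∎

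### 3.4. Relation to the results from [1, 9] and to worst-case identification

The characterisation in [9] starts from a uniform estimate on all of $C_c^\infty((0,\infty),U)$. Theorem 3.3 reaches the same conclusion from the boundedness of $d+1$ outputs. Our proof that these outputs control the gain does not use the measure representation. That representation enters only in the counterexamples and in the additional equivalences for finite-dimensional $Y$.

The results of [1] are complementary, since they concern the passage from smooth to arbitrary bounded inputs. By [1, Thm. 2.8], a $C^\infty$-BIBO stable node with reflexive output space is $L^\infty$-BIBO stable with the same constant. For such output spaces, our test families therefore decide $L^\infty$-BIBO stability as well, and (3.2) is the optimal constant. A reduction to scalar outputs also appears in [1, Thm. 5.1].

The closest earlier work on finitely many experiments that we know is that of Tse, Dahleh and Tsitsiklis [11], in discrete time. They identify stable plants with inputs that contain all finite sign patterns, and they examine which experiments expose the instability of rational plants. The obstruction caused by zeros of the inputs, used in the first case of Proposition 3.16, goes back to that setting. Richness conditions for the identification of stable systems are developed in [7], and continuous time is treated in [3]. Theorem 3.3 assumes neither stability nor rationality. Finally, the operator $N^{-1}Q^*$ in Proposition 3.8 is the matched filter known from pulse compression.

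## 4. Final remarks

The test inputs are complex-valued, their derivatives need not be bounded, and the outputs are observed on the whole half-line. We make no claim about certifying stability in finite time. For nonreflexive output spaces, the test concerns $C^\infty$-BIBO stability, which can be strictly weaker than $L^\infty$-BIBO stability [1, Ex. 2.4].

Two questions remain open. First, if $\|\mathbb T(t)\|\lesssim(1+t)^\beta$, the results of Section 3.2 show that $\min\{d,\lfloor2\beta\rfloor+2\}$ inputs suffice. This is optimal for $\beta=0$ by Theorem 3.4(b), but we do not know whether it is optimal for every $\beta>0$. Second, for $d>n\ge1$, Theorem 3.4(c) does not settle whether $n$ inputs suffice for the transfer functions that satisfy (3.3) with the critical exponent $\mu=n/2$.
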